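\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\er}{\mathsf{E}_{r}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\per}{p_{\mathrm{er}}}
\newcommand{\poly}{\mathrm{poly}(n)}
\newcommand{\hH}{\hat{H}}
\newcommand{\app}[2]{\section*{Appendix #1}%
  \renewcommand{\theequation}{#1.\arabic{equation}}%
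  \setcounter{equation}{0}\subsection*{#2}}

\begin{document}
\title{Error Exponents and the Number of Messages in\\
Slepian--Wolf Coding Without Excess Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tamir and Merhav compare the rate of a Slepian--Wolf code with a threshold that
depends on the side information: the empirical conditional entropy plus a
redundancy $\Delta$. Their encoder cannot see this threshold, so errors are
traded against excess rate. We ask what it costs \emph{never} to cross the
threshold, when the two terminals may interact and all bits are counted.
For every strictly positive memoryless source with dependent components, and every
$\Delta$ below an explicit constant, we show that the best error exponent of any
protocol is exactly $\Delta$. It remains $\Delta$ if the threshold may be crossed,
as long as the excess-rate exponent is larger than a constant times $\Delta^2$.
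If, in addition, different source letters induce different laws of the side
information, then protocols that never cross the threshold and have vanishing
error need at least $(1-o(1))\log(1/\Delta)/\log\log(1/\Delta)$ encoder messages
as $\Delta\to0$. We show that $O(\log(1/\Delta))$ messages always suffice.
Layered Wyner--Ziv coding attains the lower bound, including its leading constant,
under a further condition that holds, for example, for binary symmetric sources.
\end{abstract}

\section{Introduction}

In variable-rate Slepian--Wolf (SW) coding \cite{SW}, a sequence $\bU$ of length
$n$ is described by $\ell$ nats to a decoder that holds a correlated sequence
$\bV$. Weinberger and Merhav \cite{WM} studied the trade-off between the error
probability and the probability that $\ell/n$ exceeds a fixed level. Tamir and
Merhav \cite{TM} let the level depend on the realization, and considered the
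excess-rate probability
\begin{align}\label{per}
\per=\prob\big\{\ell\ge n[\hH(\bU|\bV)+\Delta]\big\},
\end{align}
where $\hH$ is the empirical conditional entropy and $\Delta>0$. They found the
trade-off between the two exponents for the typical code of the
semi-deterministic (SD) binning ensemble.

In \cite{TM}, the threshold in \eqref{per} depends on both sequences, while $\ell$
depends on $\bU$ alone. For this reason, a large excess-rate exponent can push the
rate below the SW limit. If the decoder may talk back, then $\ell$ depends on both
sequences too, and one can demand $\per=0$. Two questions follow. How reliable can
such a code be? How much interaction does it need?

SW coding with feedback has a long history, mostly on the achievability side. In
the incremental schemes of Feder and Shulman \cite{FS}, Draper \cite{Draper}, and
Yang and He \cite{YH}, bin bits are sent until the decoder finds a good candidate.
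Spending $\log(1/\varepsilon)$ further nats makes the error probability about
$\varepsilon$; see also \cite{BR,Koz,TVW}. In the present terms, this gives the
error exponent $\Delta$. Since the increments are smaller than $n\Delta$, the
number of messages is at least of order $1/\Delta$. On the converse side, Orlitsky
\cite{Orl} and Bakshi and Effros \cite{BE} studied the average rate at zero error.
Tyagi, Viswanath and Watanabe \cite{TVW} bounded the worst-case length of data
exchange. The closest converse that we know is due to Kozachinskiy \cite{Koz}, who
exhibited a single-shot source on a large alphabet whose average redundancy is at
least a constant fraction of $\log(1/\varepsilon)$. We know of no earlier converse
for interactive protocols under \eqref{per}, either on the exponent or on the
number of messages.

Our results are as follows.
\begin{enumerate}
\item For a strictly positive source with dependent components and
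$\Delta<\Delta_0$, the optimal error exponent over all interactive protocols equals
$\Delta$ whenever the required excess-rate exponent exceeds
$\min\{\Delta,\kappa\Delta^2\}$ (Theorem \ref{T3}). The constants $\Delta_0$ and
$\kappa$ are explicit. In this whole region the SD exponent of \cite{TM} is zero.
The main step is a single-letter converse, Theorem \ref{T2}.
\item An achievable exponent for all sources and parameters (Theorem \ref{T1})
shows that positivity and the restrictions on the two parameters cannot be
dropped. For a binary symmetric source and $\per=0$, any improvement on this
exponent would yield binary codes beyond the Gilbert--Varshamov bound
(Proposition \ref{P1}).
\item For a strictly positive source whose letters induce distinct laws of the
side information, $\per=0$ and vanishing error require
$(1-o(1))\log(1/\Delta)/\log\log(1/\Delta)$ encoder messages (Theorem \ref{T4}).
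This is tight within a factor $O(\log\log(1/\Delta))$. It is asymptotically exact
if every joint distribution with the marginals and the mutual information of the
source is strictly positive (Theorem \ref{T5}).
\end{enumerate}

Section 2 fixes the notation, and Section 3 defines the model and recalls the
one-way trade-off. Section 4 treats error exponents, and Section 5 treats the
number of messages. The proofs are in the appendices.

\section{Notation Conventions}

Logarithms are natural. The alphabets $\calU$ and $\calV$ are finite, with at
least two letters each. Boldface letters are $n$-vectors, and $U_{<i}$, $V_{>i}$
denote their initial and final segments. A distribution evaluated at vectors means
its $n$-fold product. Information measures under $Q$ carry the subscript $Q$.
The source distribution is $P=P_{UV}$, and
\[
H_0=H_P(U|V),\qquad I_0=I_P(U;V),\qquad p_{\min}=\min_{u,v}P(u,v).
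\]
The source is \emph{positive} if $p_{\min}>0$. A \emph{coupling} is a distribution
on $\calU\times\calV$ with marginals $P_U$ and $P_V$. We write $h(\cdot)$ and
$d(\cdot\|\cdot)$ for the binary entropy and divergence, $h^{-1}$ for the inverse
of $h$ on $[0,\frac12]$, $a*b=a(1-b)+b(1-a)$, and $[x]_+=\max\{x,0\}$.

The joint type of $(\bu,\bv)$ is $\hat P_{\bu\bv}$. Its conditional entropy and
mutual information are $\hH(\bu|\bv)$ and $\hat I(\bu;\bv)$. Type classes and
conditional type classes are written $\calT(Q_{UV})$ and $\calT(Q_{U|V}|\bv)$.
The symbol $\poly$ stands for a polynomial that depends only on the alphabet sizes.
We use the standard estimates of the method of types \cite{CK}, among them
\begin{align}\label{types}
\sum_{\bu}e^{-n\hH(\bu|\bv)}\le\poly,\qquad n\hH(\bu|\bv)\le-\log P(\bu|\bv).
\end{align}

\section{Problem Formulation and Background}

\subsection{Problem Formulation}

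Let $(\bU,\bV)$ consist of $n$ independent pairs drawn from $P$. The encoder holds
$\bU$ and the decoder holds $\bV$. A \emph{protocol} is a finite binary tree. Each
internal node belongs to one terminal, which sends a bit determined by the node and
by its own sequence. The leaf that is reached is the \emph{transcript}
$\pi(\bu,\bv)$. Its length $\ell(\bu,\bv)$ is $\log2$ times the number of bits sent
in both directions. A \emph{message} is a maximal run of bits sent by one terminal.
The decoder outputs a function $\hat{\bu}(\pi,\bv)$, and $\Pe$ is the probability
that this output differs from $\bU$.

We use two standard properties \cite{KN}. The inputs that pass through a given node
form a \emph{rectangle} $\calX\times\calY$, with $\calX\subseteq\calU^n$ and
$\calY\subseteq\calV^n$. By Kraft's inequality, at most $e^{L}$ transcripts have
length at most $L$.

The excess-rate probability is given by \eqref{per}. A protocol is \emph{strict} if
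$\per=0$. For $\er\in(0,\infty]$, define
\begin{align}
E(\Delta,\er)=\sup\ \liminf_{n\to\infty}-\tfrac1n\log\Pe ,
\end{align}
where the supremum is over all sequences of protocols with
$\liminf_n-\frac1n\log\per\ge\er$. Every pair of positive probability has
probability at least $e^{-O(n)}$, so $\er=\infty$ means that the protocols are
strict for all large $n$. Next, let $K(\Delta)$ be the least $k$ for which there
are, for all large $n$, strict protocols with at most $k$ encoder messages on every
input and with $\Pe\to0$.

Shared randomness changes neither quantity. By Markov's inequality, some value of
the seed makes both $\Pe$ and $\per$ at most three times their averages.

\subsection{Background}

In \cite{TM}, the encoder sends a single message, whose rate is a function of the
type of $\bu$. By \cite[Section 5.1]{TM}, the best rate function with excess-rate
exponent $\er$, and the resulting exponent of the typical SD code, are
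\begin{align}
J(Q_U)&=\Delta+\min_{\{Q_{V|U}:\ D(Q_{UV}\|P)\le\er\}}H_Q(U|V),\\
E_{\mathrm{sd}}(\Delta,\er)&=\min_{\{Q_{UV}:\ H_Q(U)\ge J(Q_U)\}}
\big\{D(Q_{UV}\|P)+[J(Q_U)-H_Q(U|V)]_+\big\}.\label{sd}
\end{align}
The choice $Q_{UV}=P$ shows that $E_{\mathrm{sd}}=0$ as soon as $J(P_U)\le H_0$.
We use \eqref{sd} only for comparison.

\section{Error Exponents}

We begin with achievability. Let $\mathcal{S}(\Delta,\er)$ be the set of pairs
$(Q,Q')$ of distributions on the support of $P$ that satisfy
\[
Q_U=Q'_U,\quad Q_V=Q'_V,\quad D(Q'\|P)\le\er,\quad
H_Q(U|V)\ge H_{Q'}(U|V)+\Delta .
\]
With the convention $\min\emptyset=\infty$, define
\begin{align}
B(\Delta,\er)=\min_{(Q,Q')\in\mathcal{S}(\Delta,\er)}D(Q\|P).
\end{align}
Appendix A establishes the next bound.

\begin{theorem}\label{T1}
For every source, every $\Delta>0$ and every $\er\in(0,\infty]$,
\begin{align}
E(\Delta,\er)\ge\Delta+B(\Delta,\er).
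\end{align}
\end{theorem}

The term $\Delta$ comes from the known incremental scheme \cite{FS,Draper,YH}. To
gain $B$, the decoder keeps listening until the likely sequences have been narrowed
to a short list, and then resolves the list at negligible cost, in the spirit of
\cite{Orl}. The sum has the same form as Forney's decision-feedback exponent
\cite{Forney}.

We turn to the converse. Call a distribution $Q_{UVW}$, with $W$ on a finite
alphabet, \emph{admissible} if $U-V-W$ is a Markov chain under $Q$ and
\begin{align}\label{adm}
\sum_wQ(w)Q(u|w)Q(v|w)=P(u,v)\qquad\text{for all }u,v.
\end{align}
Thus $P$ is obtained from $Q_{UV}$ by drawing $V$ afresh given its noisy version
$W$. The data processing inequality gives
\begin{align}\label{dp}
D(Q_{UV}\|P)\le D(Q_{UVW}\|Q_WQ_{U|W}Q_{V|W})=I_Q(U;V|W).
\end{align}
The proof of the converse is in Appendix B.

\begin{theorem}\label{T2}
Let $Q$ be admissible. If $0<\Delta<I_Q(U;V|W)$ and $\er>D(Q_{UV}\|P)$, then
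\begin{align}
E(\Delta,\er)\le\max\{\Delta,\,D(Q_{UV}\|P)\}\le I_Q(U;V|W).
\end{align}
\end{theorem}

The reason is that pairs of type $Q_{UV}$ have a low threshold, so the protocol
must serve them with few transcripts. Two such pairs, drawn independently given
$\bW$, therefore share a transcript fairly often. When they do, the source
sequence of one and the side information of the other form a $P$-like pair on
which the protocol errs. For $U=V$ under $Q$ and constant $W$, this reduces to the
count of diagonal entries in rectangles used in \cite{Koz}. The conditioning on
$\bW$ resembles the Elias--Bassalygo argument \cite{Bas}.

To apply Theorem \ref{T2}, let $P$ be positive with $I_0>0$, and put
\begin{align}
\epsilon_0=\min_{u,v}\frac{P(u,v)}{P_U(u)P_V(v)}\in(0,1),\qquad
P^{\epsilon}=\frac{P-\epsilon\,P_U\times P_V}{1-\epsilon},\quad
0\le\epsilon\le\epsilon_0 .
\end{align}
Each $P^\epsilon$ is a coupling. Define
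\begin{align}
\Delta_0=\epsilon_0\,I_{P^{\epsilon_0}}(U;V),\qquad
\kappa=\frac1{I_0^2}\sum_{u,v}\frac{[P(u,v)-P_U(u)P_V(v)]^2}{P(u,v)} .
\end{align}
In Appendix C we show that $\Delta_0\ge\epsilon_0I_0/(1-\epsilon_0)>0$, and we
prove our first main result.

\begin{theorem}\label{T3}
Let $P$ be positive with $I_0>0$. If $0<\Delta<\Delta_0$ and
$\min\{\Delta,\kappa\Delta^2\}<\er\le\infty$, then
\begin{align}
E(\Delta,\er)=\Delta .
\end{align}
\end{theorem}

In this region there is no trade-off: the exponent depends neither on $\er$ nor on
the source. It is attained by strict protocols that do not use $P$, so neither
expurgation nor richer interaction can improve on them. The one-way exponent
\eqref{sd} is zero throughout the region. Indeed, for $Q$ as in Theorem \ref{T2},
\eqref{adm} and data processing give $H_0\ge H_Q(U|W)>H_Q(U|V)+\Delta\ge J(P_U)$.

Theorem \ref{T1} shows that restrictions like those in Theorem \ref{T3} are needed.
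\begin{enumerate}
\item If $\Delta>H_0$, then $Q=P$ is infeasible. Hence $B>0$ and $E>\Delta$.
\item For positive $P$ and a coupling $Q'$ with $D(Q'\|P)\le\er$, Pinsker's
inequality gives
\[
H_0-H_{Q'}(U|V)=D(Q'\|P)+\sum(Q'-P)\log P\le\er+\sqrt{\er/2}\,\log(1/p_{\min}).
\]
Hence $E>\Delta$ when the right side is less than $\Delta$. So, as $\Delta\to0$,
the value of $\er$ at which the trade-off disappears is exactly of order
$\Delta^2$.
\item If the support of $P$, viewed as a bipartite graph, has no cycle, then the
marginals determine a distribution on it. Hence $Q=Q'$ and $B=\infty$, and the
protocol of Appendix A has $\Pe=\per=0$ for every $\Delta>0$ and all large $n$.
This covers the numerical example of \cite{TM}. The version for average rate is
due to \cite{BE}.
\end{enumerate}

We do not determine $E(\Delta,\er)$ for all parameters. The next result, proved in
Appendix D, indicates why large $\Delta$ is hard. In a \emph{binary symmetric
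source}, $U$ is a fair bit, and $V$ is obtained by flipping it with probability
$p\in(0,\frac12)$.

\begin{proposition}\label{P1}
Consider a binary symmetric source, and let $p_1=(1-\sqrt{1-2p})/2$.
\begin{enumerate}
\item If $0<\Delta<h(p_1)$ and $\er>\Delta$, then $E(\Delta,\er)=\Delta$.
\item If $0<\Delta<\log2$ and $q=\max\{p,h^{-1}(\Delta)\}$, then
$E(\Delta,\infty)\ge\Delta+d(q\|p)$. Equality holds unless there are binary codes
whose rate exceeds the asymptotic Gilbert--Varshamov bound.
\end{enumerate}
\end{proposition}

For $p=0.1$, for instance, $E(\Delta,\infty)=\Delta$ for $\Delta\le0.206$, and
$E(\Delta,\infty)>\Delta$ for $\Delta\ge0.326$.

\section{The Number of Messages}

Before the encoder of a strict protocol sends a long message, it must be
\emph{certain} that $\hH(\bu|\bv)$ is large. An estimate from a sample is not
enough. What has been said so far must rule out every pair with a much lower
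threshold. The next lemma says that this is possible only when $\bU$ is already
almost known to the decoder.

Say that a positive source has \emph{distinct rows} if the distributions
$P_{V|U}(\cdot|u)$, $u\in\calU$, are all different. In that case
\begin{align}\label{c}
c=\min_{u\ne a}\Big\{-\log\sum_vP(v|u)\min\Big\{1,\frac{P(v|u)}{P(v|a)}\Big\}\Big\}>0 .
\end{align}

\begin{lemma}\label{L1}
Let $P$ be positive with distinct rows. Let $T$ be a function of $(\bU,\bV)$ whose
level sets are rectangles $\calX_t\times\calY_t$, and put
\begin{align}
G=\max_{\bu'\in\calX_T}\log\frac{P(\bV|\bu')}{P(\bV|\bU)} .
\end{align}
Then, for every $\eta\in(0,1]$,
\begin{align}
H(\bU|\bV,T)\le n\eta+\frac{\log(|\calU|/\eta)}{c}\,
\big[\Exp G+I(\bV;T|\bU)\big].
\end{align}
\end{lemma}

It follows that one message can shrink the unused part of the budget
$n(H_0+\Delta)$ by at most a factor of order $\log(1/\Delta)$, until that part is
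of order $n\Delta$. Appendix E proves the lemma and this consequence, which is our
second main result.

\begin{theorem}\label{T4}
Let $P$ be positive with distinct rows. For $0<\Delta\le1$,
\begin{align}
K(\Delta)\ge\frac{\log\big(H_0/(2\Delta)\big)}
{\log\big(3+c^{-1}\log(|\calU|/\Delta)\big)} .
\end{align}
\end{theorem}

For a matching construction, we use the following condition:
\begin{align}\label{C}
\text{every coupling $Q$ with $I_Q(U;V)=I_0$ is positive.}
\end{align}
It holds for binary symmetric sources, where a coupling with a zero entry has
mutual information $\log2$. For any given positive marginals, it also holds when
$I_0$ is small enough. This is because the couplings with a zero entry form a
compact set that does not contain $P_U\times P_V$. The constructions are given in
Appendix F.

\begin{theorem}\label{T5}
Let $\Delta\to0$, with the source fixed.
\begin{enumerate}
\item For every source with $H_0>0$, $K(\Delta)=O(\log(1/\Delta))$.
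\item If $P$ is positive, has distinct rows and satisfies \eqref{C}, then
\begin{align}
K(\Delta)=(1+o(1))\,\frac{\log(1/\Delta)}{\log\log(1/\Delta)} .
\end{align}
\end{enumerate}
In both parts, one bit of feedback per message suffices.
\end{theorem}

In the second part, the encoder sends a chain of ever finer lossy descriptions of
$\bu$, by the successively refinable Wyner--Ziv codes of Steinberg and Merhav
\cite{SM}. A description with Hamming distortion of order $t$ leaves about
$t\log(1/t)$ nats per symbol still to be sent. Yet it already certifies that
$\hH(\bu|\bv)\ge H_0-O(t)$. The ratio of these two quantities is the gain per
message, and by Lemma \ref{L1} it is essentially the best possible.

Some hypothesis on the rows is needed: for a positive source with independent
components, the same construction gives $K(\Delta)=O(\log\log(1/\Delta))$. We do
not know whether \eqref{C} can be removed. We also do not claim that the protocols
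of Theorem \ref{T5} attain the exponent $\Delta$.

\app{A}{Proof of Theorem \ref{T1}}

Write $B=B(\Delta,\er)$, and fix a finite $x$ such that $x=0$ or $0<x<B$. Call a
pair $(\bu,\bv)$ \emph{protected} if $D(\hat P_{\bu\bv}\|P)<x$. For all small enough
$\delta>0$, the following holds for distributions $Q,Q'$ on the support of $P$ that
have the same marginals:
\begin{align}\label{A1}
D(Q\|P)<x,\quad D(Q'\|P)\le\er\quad\Longrightarrow\quad
H_Q(U|V)+\delta\le H_{Q'}(U|V)+\Delta-\delta .
\end{align}
For $x=0$ this is vacuous. For $x>0$, counterexamples with $\delta\to0$ would have
a limit point in $\mathcal S(\Delta,\er)$ with $D(Q\|P)\le x<B$.

\subsubsection*{Step 1: The Protocol}
Give every $\bu\in\calU^n$ an independent infinite string of fair bits, and let
$m=\lceil\sqrt n\rceil$. The encoder sends the type of $\bu$, and then sends its
string in packets of $m$ bits. A \emph{candidate} is a sequence $\bu'$ of the
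announced type. It is protected if $(\bu',\bv)$ is, and it \emph{survives} as long
as its string agrees with the received bits. Let $h_+$ be the largest
$\hH(\bu'|\bv)$ among the protected candidates, or $-\infty$ if there are none. Put
\begin{align}
\tau(\bu')=\max\{\hH(\bu'|\bv)+\Delta-\delta,\ h_++\delta\}.
\end{align}
A candidate is \emph{due} once at least $n\tau(\bu')$ nats of the string have
arrived.

The decoder answers each packet with one bit, and stops the stream as soon as some
surviving candidate is due. It lists one such candidate and all surviving protected
candidates, keeping only $m-1$ of the latter if there are more. Any $m$ distinct
sequences can be told apart by at most $m-1$ coordinates. The decoder names such
coordinates for its list, and the encoder returns the symbols of $\bu$ there. The
decoder outputs the member of the list that matches them, if there is one. The
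output is correct whenever $\bu$ is in the list.

\subsubsection*{Step 2: The Length}
The true sequence always survives, so $\ell\le n\tau(\bu)+O(\sqrt n\log n)$.
Suppose that $P(\bu,\bv)>0$ and $D(\hat P_{\bu\bv}\|P)\le\er$. Then \eqref{A1} gives
$\tau(\bu)=\hH(\bu|\bv)+\Delta-\delta$, so the threshold is not crossed for large
$n$. Hence $\per\le\poly e^{-n\er}$ for every choice of the strings, and $\per=0$
if $\er=\infty$.

\subsubsection*{Step 3: The Error Probability}
Fix the announced type and $\bv$. There are at most $\poly e^{nh_+}$ protected
candidates, and the stream lasts at least $n(h_++\delta)$ nats. The probability that
some $m$ of them have strings that agree for this long is at most
$|\calU|^n(\poly e^{-n\delta})^{m-1}$. Its sum over all types and all $\bv$ tends
to zero. So, with probability tending to one, no list is ever shortened.

In that case, an error requires that $(\bu,\bv)$ be unprotected and that some
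$\bu'\ne\bu$ survive until it is due. By \eqref{types}, the probability of this,
over the source and the strings, is at most
\begin{align}
\sum_{(\bu,\bv)\text{ unprotected}}P(\bu,\bv)\sum_{\bu'}
e^{-n[\hH(\bu'|\bv)+\Delta-\delta]}\le\poly\,e^{-n(x+\Delta-\delta)} .
\end{align}
By Markov's inequality, with probability tending to one, the drawn code has $\Pe$
at most $n$ times this bound. Letting $\delta\to0$ and then $x\to B$ proves the
theorem.

If $B=\infty$, a large $x$ protects every pair of positive probability, and then
$\Pe=0$. The choice $x=0$, $\delta=n^{-1/3}$ does not use $P$, and gives strict
protocols with exponent at least $\Delta$. \qed

\app{B}{Proof of Theorem \ref{T2}}

\subsubsection*{Step 1: A Finite-Length Bound}
Fix a protocol, a number $L$, and a joint type $\tilde Q_{UVW}$. Call a pair in
$\calT(\tilde Q_{UV})$ \emph{good} if the protocol is correct on it and has length
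at most $L$. Let $\gamma$ be the fraction of good pairs. Let $N_1$ be the size of
$\calT(\tilde Q_{U|W}|\bw)$, and let $N_2$ be the size of
$\calT(\tilde Q_{U|VW}|\bv,\bw)$, for $(\bv,\bw)\in\calT(\tilde Q_{VW})$.

Draw $\bW$ uniformly from $\calT(\tilde Q_W)$. Given $\bW$, draw $(\bU_1,\bV_1)$ and
$(\bU_2,\bV_2)$ independently and uniformly from $\calT(\tilde Q_{UV|W}|\bW)$. We
claim that
\begin{align}\label{B1}
\prob\{\text{the protocol errs on }(\bU_1,\bV_2)\}\ge
N_2\Big(\gamma^2e^{-L}-\frac1{N_1}\Big).
\end{align}

Let $\mathcal A$ be the event that both pairs are good and have the same
transcript. Let $p_t(\bw)$ be the probability, given $\bW=\bw$, that
$(\bU_1,\bV_1)$ is good and has transcript $t$. At most $e^L$ transcripts
contribute, and $(\bU_1,\bV_1)$ is uniform on $\calT(\tilde Q_{UV})$. The
Cauchy--Schwarz and Jensen inequalities give
\begin{align}
\prob(\mathcal A)=\Exp\sum_tp_t(\bW)^2\ge
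e^{-L}\,\Exp\Big[\Big(\sum_tp_t(\bW)\Big)^2\Big]\ge\gamma^2e^{-L}.
\end{align}
Also, $\prob\{\bU_1=\bU_2\}=1/N_1$.

Let $\hat{\bU}$ be the output on the input $(\bU_1,\bV_2)$. On $\mathcal A$, the
rectangle property shows that this input has the same transcript as
$(\bU_2,\bV_2)$, and so $\hat{\bU}=\bU_2$. Given $(\bW,\bU_1,\bV_2)$, the output
$\hat{\bU}$ is fixed, while $\bU_2$ is uniform on $N_2$ sequences. Therefore
\begin{align}
\gamma^2e^{-L}-\frac1{N_1}\le\prob\{\mathcal A,\ \bU_1\ne\bU_2\}
\le\prob\{\hat{\bU}\ne\bU_1,\ \hat{\bU}=\bU_2\}
\le\frac{\prob\{\hat{\bU}\ne\bU_1\}}{N_2},
\end{align}
which is \eqref{B1}.

\subsubsection*{Step 2: Choosing the Type}
Suppose that a sequence of protocols has excess-rate exponent at least $\er$ and
error exponent larger than $\max\{\Delta,D(Q_{UV}\|P)\}$. Choose types
$\tilde Q=\tilde Q^{(n)}\to Q$ whose supports lie in that of $Q$. Let
$L=n[H_{\tilde Q}(U|V)+\Delta]$. The class $\calT(\tilde Q_{UV})$ has probability
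$e^{-nD(Q_{UV}\|P)+o(n)}$, which is exponentially larger than $\Pe+\per$. Its
members are equally likely, so $\gamma\to1$.

By the Markov condition, $H_Q(U|V,W)=H_Q(U|V)$. Hence
\[
N_2=e^{nH_Q(U|V)+o(n)},\qquad N_1=e^{n[H_Q(U|V)+I_Q(U;V|W)]+o(n)}.
\]
Since $\Delta<I_Q(U;V|W)$, the term $1/N_1$ is negligible, and the right side of
\eqref{B1} is $e^{-n\Delta+o(n)}$.

\subsubsection*{Step 3: Returning to the Source}
On a type class or a conditional type class, the uniform distribution is at most
$\poly$ times the corresponding product distribution. Hence
\begin{align}
\prob\{\bU_1=\bu,\bV_2=\bv\}\le\poly\sum_{\bw}
\tilde Q(\bw)\tilde Q(\bu|\bw)\tilde Q(\bv|\bw)=\poly\,\tilde P(\bu,\bv),
\end{align}
where $\tilde P(u,v)=\sum_w\tilde Q(w)\tilde Q(u|w)\tilde Q(v|w)$. By \eqref{adm},
$\tilde P\to P$, and $\tilde P$ vanishes wherever $P$ does. So
$\tilde P(\bu,\bv)\le e^{o(n)}P(\bu,\bv)$ uniformly in $(\bu,\bv)$. With Step 2, this
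gives $\Pe\ge e^{-n\Delta-o(n)}$, a contradiction. The second inequality of the
theorem follows from \eqref{dp}. \qed

\app{C}{Proof of Theorem \ref{T3}}

Theorem \ref{T1} gives $E\ge\Delta$. For the converse, let $Q_{UV}=P^\epsilon$. Let
$W$ be an erasure symbol with probability $\epsilon$, independently of $(U,V)$, and
let $W=V$ otherwise. The left side of \eqref{adm} is
$(1-\epsilon)P^\epsilon+\epsilon P_U\times P_V=P$, so $Q$ is admissible. Moreover,
\begin{align}
g(\epsilon):=I_Q(U;V|W)=\epsilon\,I_{P^\epsilon}(U;V)\ge\frac{\epsilon}{1-\epsilon}\,I_0,
\end{align}
by the convexity of $D(\cdot\|P_U\times P_V)$. At $\epsilon=\epsilon_0$, this is the
stated bound on $\Delta_0$. Since
$P^\epsilon-P=\frac{\epsilon}{1-\epsilon}(P-P_U\times P_V)$, bounding the divergence
by the $\chi^2$-divergence gives
\begin{align}
D(P^\epsilon\|P)\le\Big(\frac{\epsilon}{1-\epsilon}\Big)^2\kappa I_0^2
\le\kappa\,g(\epsilon)^2 .
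\end{align}
By \eqref{dp}, we also have $D(P^\epsilon\|P)\le g(\epsilon)$.

The function $g$ is continuous, with $g(0)=0$ and $g(\epsilon_0)=\Delta_0>\Delta$.
Let $\epsilon^*$ be the largest solution of $g(\epsilon)=\Delta$ in
$[0,\epsilon_0]$. For $\epsilon$ slightly above $\epsilon^*$, we have
$g(\epsilon)>\Delta$ and $D(P^\epsilon\|P)<\er$. Theorem \ref{T2} then gives
$E(\Delta,\er)\le g(\epsilon)$. Let $\epsilon\downarrow\epsilon^*$. \qed

\app{D}{Proof of Proposition \ref{P1}}

\subsubsection*{Part 1}
Note that $p_1*p_1=p$. For $b\in[0,p_1]$, let $a\in[0,p]$ solve $a*b*b=p$. Under
$Q$, let $V$ be a fair bit, and obtain $U$ and $W$ from it by independent flips with
probabilities $a$ and $b$. Then $Q$ is admissible, and
$I_Q(U;V|W)=h(a*b)-h(a)$ varies continuously from $0$ to $h(p_1)$. Choose $b$ so that
this value is slightly above $\Delta$, and apply \eqref{dp} and Theorem \ref{T2}.
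The reverse inequality follows from Theorem \ref{T1}.

\subsubsection*{Part 2}
If $(Q,Q')\in\mathcal S(\Delta,\infty)$, then $h(Q\{U\ne V\})\ge H_Q(U|V)\ge\Delta$.
By data processing, $D(Q\|P)\ge d(q\|p)$. Theorem \ref{T1} now gives the lower bound.

Suppose that strict protocols achieve $\Pe\le e^{-n[\Delta+d(q\|p)+\eta]}$ for some
$\eta>0$ and all large $n$. Choose $\zeta>0$ with $q+\zeta<\frac12$ and
$\zeta\log\frac{1-p}{p}\le\eta$. Call a pair \emph{close} if its Hamming distance is
at most $n(q+\zeta)$. Each close pair has probability at least
$2^{-n}e^{-n[h(q)+d(q\|p)+\eta]}$. So the protocol errs on at most $2^nD$ close
pairs, where $D=e^{n[h(q)-\Delta]}\ge1$.

Color each $\bu$ by $\pi(\bu,\bu)$. Since $\hH(\bu|\bu)=0$, there are at most
$e^{n\Delta}$ colors. If $\bu$ and $\bv$ have the same color, then
$\pi(\bu,\bv)=\pi(\bv,\bv)$. Thus, for each $\bv$, at most one $\bu$ of its color is
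decoded correctly. The graph that joins distinct close sequences of the same color
therefore has average degree at most $D+1$. By Tur\'an's theorem, it has an
independent set of size at least $2^n/(3D)$. Some color class contains at least
$2^ne^{-nh(q)}/3$ members of this set. They form a code with relative distance
greater than $q+\zeta$ and asymptotic rate at least
$\log2-h(q)>\log2-h(q+\zeta)$. \qed

\app{E}{Proofs of Lemma \ref{L1} and Theorem \ref{T4}}

\subsubsection*{Proof of Lemma \ref{L1}}
For $0\le i\le n$, define
\begin{align}
G_i=\max\Big\{\sum_{l>i}\log\frac{P(V_l|u'_l)}{P(V_l|U_l)}:\
\bu'\in\calX_T,\ u'_{\le i}=U_{\le i}\Big\}.
\end{align}
Then $G=G_0\ge G_1\ge\dots\ge G_n=0$. Among the $\bu'\in\calX_T$ with
$u'_{<i}=U_{<i}$, take the lexicographically first one that maximizes
$\sum_{l>i}\log P(V_l|u'_l)$, and let $\hat U_i$ be its $i$th symbol. Thus $\hat U_i$
is a function of $(T,U_{<i},V_{>i})$.

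This maximizer is feasible for $G_{i-1}$, and its terms with $l>i$ add up to at least
$G_i$. Together with $G_{i-1}\ge G_i$, this gives
\begin{align}\label{E1}
G_{i-1}-G_i\ge Z_i:=\Big[\log\frac{P(V_i|\hat U_i)}{P(V_i|U_i)}\Big]_+ .
\end{align}

Condition on $(T,\bU,V_{>i})$, which fixes $U_i$ and $\hat U_i$. Let $\mu_i$ be the
conditional law of $V_i$. The variational inequality
$\Exp_\mu Z+D(\mu\|\nu)\ge-\log\Exp_\nu e^{-Z}$ and the definition \eqref{c} give
\begin{align}\label{E2}
\Exp[Z_i\,|\,T,\bU,V_{>i}]+D\big(\mu_i\|P_{V|U}(\cdot|U_i)\big)\ge
c\cdot\mathbf 1\{\hat U_i\ne U_i\}.
\end{align}
The expectation of the divergence is $H(V_i|U_i)-H(V_i|T,\bU,V_{>i})$. By the chain
rule, these expectations add up to $I(\bV;T|\bU)$. Summing \eqref{E2} and using
\eqref{E1}, we obtain
\begin{align}\label{E3}
c\sum_{i=1}^n\prob\{\hat U_i\ne U_i\}\le\Exp G+I(\bV;T|\bU).
\end{align}

Finally, assign the weight $1/(1+\eta)$ to the letter $\hat U_i$, and the weight
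$\eta/[|\calU|(1+\eta)]$ to each other letter. The weights add up to at most one, so
\begin{align}
H(U_i|U_{<i},\bV,T)\le H(U_i|\hat U_i)\le
\eta+\prob\{\hat U_i\ne U_i\}\log(|\calU|/\eta).
\end{align}
Sum over $i$ and apply \eqref{E3}. \qed

\subsubsection*{Proof of Theorem \ref{T4}}
Consider strict protocols with at most $k$ encoder messages and $\Pe\to0$. Since $P$
is positive,
\begin{align}\label{E4}
\ell(\bu,\bv)<n\hH(\bu|\bv)+n\Delta\le-\log P(\bu|\bv)+n\Delta
\qquad\text{for all }\bu,\bv.
\end{align}
In particular, $\ell=O(n)$ and $\Exp\ell\le n(H_0+\Delta)$.

For $0\le j\le k$, let $S_j$ be the part of the transcript that precedes the
encoder's $(j+1)$th message, or the whole transcript if there is no such message.
Let $L_0=0$. For $j\ge1$, let $L_j$ be the length of the transcript at the end of
the encoder's $j$th message, or $\ell$ if there is no such message.

Given $\bV$, the encoder's bits in $S_j$ form a prefix code for $S_j$. Hence
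$H(S_j|\bV)\le\Exp L_j$. The same argument, applied to each terminal, gives
$H(\pi|\bV)+H(\pi|\bU)\le\Exp\ell$. By Fano's inequality, $H(\pi|\bV)\ge nH_0-o(n)$.
Since $S_k=\pi$, we get
\begin{align}\label{E5}
\Exp L_k\ge nH_0-o(n),\qquad H(\pi|\bU)\le n\Delta+o(n).
\end{align}
Pass to a subsequence along which all the limits
\[
y_j=H_0+2\Delta-\lim_n\tfrac1n\Exp L_j
\]
exist. Then $y_0\ge H_0$, $y_k\le2\Delta$, and $y_j\ge\Delta$ for every $j$.

Fix $j<k$, and let $T=(S_j,L_{j+1},\hat P_{\bU})$. The last two entries are functions
of $(S_j,\bU)$, so the level sets of $T$ are rectangles. These entries take only
polynomially many values. Therefore
\begin{align}
H(\bU|\bV,T)&\ge nH_0-H(S_j|\bV)-o(n)\ge n(y_j-2\Delta)-o(n),\\
I(\bV;T|\bU)&=H(S_j|\bU)\le H(\pi|\bU)\le n\Delta+o(n).
\end{align}
Every $\bu'\in\calX_T$ has $P(\bu')=P(\bU)$, and the input $(\bu',\bV)$ has the same
$L_{j+1}$ as $(\bU,\bV)$. Applying \eqref{E4} to this input gives
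\[
L_{j+1}\le-\log P(\bu'|\bV)+n\Delta
=-\log P(\bU|\bV)-\log\frac{P(\bV|\bu')}{P(\bV|\bU)}+n\Delta .
\]
Choose $\bu'$ to attain $G$, and take expectations:
\begin{align}
\Exp G\le n(H_0+\Delta)-\Exp L_{j+1}=n(y_{j+1}-\Delta)+o(n).
\end{align}
Lemma \ref{L1}, with $\eta=\Delta$, now yields
\begin{align}
y_j\le3\Delta+\frac{\log(|\calU|/\Delta)}{c}\,y_{j+1}
\le\Big(3+\frac{\log(|\calU|/\Delta)}{c}\Big)y_{j+1}.
\end{align}
Iterating, we find that $H_0\le2\Delta\,[3+c^{-1}\log(|\calU|/\Delta)]^k$. \qed

\app{F}{Proof of Theorem \ref{T5}}

Both constructions have the following form. The encoder's messages are functions
$f_1(\bu),\dots,f_k(\bu)$ of fixed lengths, and each is answered by one bit. Let
$\lambda_j$ be the length of the transcript after the $j$th answer. Call $\bu'$
\emph{$j$-consistent} if $f_i(\bu')=f_i(\bu)$ for all $i\le j$. After message $j<k$,
the decoder answers ``continue'' if
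\begin{align}\label{gate}
n[\hH(\bu'|\bv)+\Delta]>\lambda_{j+1}\qquad\text{for every $j$-consistent }\bu',
\end{align}
and ends the protocol otherwise. The true sequence is always consistent. So the
protocol is strict, for any choice of the functions, provided that
$\lambda_1<n\Delta$. We choose the functions at random, and show that with
probability tending to one, all the tests \eqref{gate} are passed and the output is
correct. Some fixed choice then has $\Pe\to0$.

\subsubsection*{Step 1: Proof of Part 1}
Let $c_0$ be the minimum of $H_{Q_2}(U|V)+\frac12\|Q_1-Q_2\|_1^2$ over all $Q_1,Q_2$
with $V$-marginal $P_V$ and with $H_{Q_1}(U|V)\ge H_0$. Since $H_0>0$, compactness
gives $c_0>0$. For such $Q_1,Q_2$ and $Q=\theta Q_1+(1-\theta)Q_2$, Pinsker's
inequality gives
\begin{align}
H_Q(U|V)&=\theta[H_{Q_1}(U|V)+D(Q_1\|Q)]+(1-\theta)[H_{Q_2}(U|V)+D(Q_2\|Q)]\nonumber\\
&\ge\theta H_0+c_0\theta(1-\theta).\label{F1}
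\end{align}
Let $\theta_0=0$ and
\[
\theta_{j+1}=\min\Big\{1,\ \theta_j+\frac{c_0\theta_j(1-\theta_j)+\Delta/2}{H_0}\Big\}.
\]
Starting from $\Delta/(2H_0)$, $\theta_j$ grows geometrically until it passes
$\frac12$. Then $1-\theta_j$ decays geometrically until it is at most
$\Delta/(2H_0)$. So the first $k$ with $\theta_k=1$ is $O(\log(1/\Delta))$.

Cut the block at the positions $\lfloor n\theta_j\rfloor$. Let $f_j$ be a random bin
index of the $j$th segment, at rate $H_0+2\delta$ per symbol of that segment. With
probability tending to one, the following holds in every segment. The type of the
side information is within $\delta$ of $P_V$. The true word has empirical conditional
entropy within $\delta$ of $H_0$. Every other word in its bin has empirical
conditional entropy above $H_0+\delta$.

On this event, minimum entropy decoding is correct. Moreover, let $\bu'$ be
$j$-consistent, and let $Q_1$ and $Q_2$ be the joint types of $(\bu',\bv)$ on the
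first $j$ segments and on the rest. By concavity, $H_{Q_1}(U|V)\ge H_0-\delta$. By
\eqref{F1} and compactness, for small $\delta$ and large $n$,
\[
\hH(\bu'|\bv)\ge\theta_jH_0+c_0\theta_j(1-\theta_j)-\Delta/4 .
\]
Since $\lambda_{j+1}/n\to\theta_{j+1}(H_0+2\delta)$, both \eqref{gate} and
$\lambda_1<n\Delta$ hold for small $\delta$ and large $n$. This proves Part 1.

\subsubsection*{Step 2: Layered Descriptions}
From now on, $P$ is positive. For $s\in[0,1]$, let $A_s$ equal $U$ with probability
$s$, and an independent sample from $P_U$ otherwise, the choice being independent of
$(U,V)$. Define
\begin{align}
r(s)&=I(U;A_s|V)=I(U;A_s)-I(V;A_s),\\
\psi(s)&=\min\{H_Q(U|V):\ Q_{UA}=P_{UA_s},\ Q_V=P_V,\ I_Q(V;A)\le I(V;A_s)\},\label{psi}
\end{align}
where the minimum is over distributions $Q_{UVA}$.

\begin{lemma}\label{L2}
Let $0<s_1<\dots<s_k=1$ satisfy $r(s_1)<\Delta$, and $r(s_{j+1})<\psi(s_j)+\Delta$
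for $1\le j<k$. Then $K(\Delta)\le k$.
\end{lemma}

\begin{proof}
Within this proof, write $A_j$ for $A_{s_j}$ and $r_j$ for $r(s_j)$. Let $A_0$ be
constant and $r_0=0$. Arrange the variables in a Markov chain
$V-U-A_{k-1}-\dots-A_1$, by letting $A_{j-1}$ copy $A_j$ with probability
$s_{j-1}/s_j$ and be a fresh sample from $P_U$ otherwise. Fix a small $\delta>0$.

\emph{The code.} Build a tree of depth $k$, in which each node of depth $j-1$ has
$M_j$ children. The root has a constant label. Independently, each child receives
a label in $\calU^n$, obtained by passing its parent's label through the memoryless
channel $P_{A_j|A_{j-1}}$. It also receives an independent uniform bin index with
$B_j$ values, where $B_j$ is a power of two. The sizes satisfy
\begin{align}\label{rates}
\tfrac1n\log M_j\to I(U;A_j)-I(U;A_{j-1})+\delta,\qquad
\tfrac1n\log B_j\to r_j-r_{j-1}+2\delta .
\end{align}
The encoder walks down from the root. At depth $j$, it takes the first child whose
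label $\ba_j$ is jointly $\epsilon_j$-typical with $(\bu,\ba_{j-1})$, in the sense of
\cite{EK}. Here $\epsilon_1<\dots<\epsilon_k$ are sufficiently small, given $\delta$.
The message $f_j$ is the bin index of the node chosen at depth $j$. One more bit in
$f_1$ says whether the walk reached depth $k$; if it did not, the indices are
arbitrary.

Since $\frac1n\log M_j\to I(U;A_j|A_{j-1})+\delta$, the covering lemma
\cite[Lemma 3.3]{EK} shows that the walk succeeds with probability tending to one.
Then $\ba_k=\bu$, because $A_k=U$ and typical sequences avoid letters of probability
zero. The walk does not depend on $\bv$. So, by the law of large numbers, with
probability tending to one we also have $\|\hat P_{\bv}-P_V\|_1\le\delta$ and
\begin{align}\label{true}
|\hat I(\ba_j;\bv)-I(V;A_j)|\le\delta/4,\qquad0\le j\le k .
\end{align}

\emph{False nodes.} A node of depth $j$ \emph{matches} if the bin indices on its path
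are those of the first $j$ messages. We claim that, with probability tending to one,
every matching node off the true path has a label $\ba'$ with
\begin{align}\label{false}
\hat I(\ba';\bv)<I(V;A_j)-\delta/2 .
\end{align}
Fix $1\le i\le j$, and consider the nodes of depth $j$ whose path first leaves the
true path at depth $i$. Given all labels and $(\bu,\bv)$, each of them matches with
probability $\prod_{l=i}^jB_l^{-1}$. They are among the $\prod_{l=i}^jM_l$
descendants at depth $j$ of the true node of depth $i-1$.

Now condition only on $(\bu,\bv)$ and the labels up to depth $i-1$, which determine
that node. Assume that \eqref{true} holds at depth $i-1$. The label of each
descendant is the output of the memoryless channel $P_{A_j|A_{i-1}}$ with input
$\ba_{i-1}$. It has a given joint type $Q$ with $(\ba_{i-1},\bv)$ with probability at
most $e^{-nI_Q(A_j;V|A_{i-1})}$. If $Q$ violates \eqref{false}, then
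\[
I_Q(A_j;V|A_{i-1})\ge I_Q(A_j;V)-I_Q(A_{i-1};V)\ge I(V;A_j)-I(V;A_{i-1})-3\delta/4 .
\]
On the other hand, \eqref{rates} gives
\[
\prod_{l=i}^j\frac{M_l}{B_l}\le e^{n[I(V;A_j)-I(V;A_{i-1})-\delta]+o(n)} .
\]
The union bound over nodes, types, $i$ and $j$ is therefore at most
$e^{-n\delta/4+o(n)}$. This proves the claim.

\emph{Conclusion.} Assume that all these events hold, and let $\bu'$ be
$j$-consistent. Its walk succeeds, and its node of depth $j$ matches. The label
$\ba'$ of this node is jointly typical with $\bu'$. By \eqref{true} and
\eqref{false}, $\hat I(\ba';\bv)\le I(V;A_j)+\delta/4$. So the joint type of
$(\bu',\bv,\ba')$ satisfies the constraints in \eqref{psi}, up to errors that vanish
with $\delta$. By compactness, $\hH(\bu'|\bv)\ge\psi(s_j)-\eta(\delta)$, where
$\eta(\delta)\to0$ as $\delta\to0$. Since $\lambda_j/n\to r_j+2j\delta$, both
\eqref{gate} and $\lambda_1<n\Delta$ hold for small $\delta$ and large $n$.

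At the end, the decoder outputs the label of the matching leaf with the largest
empirical mutual information with $\bv$. By \eqref{true} and \eqref{false}, this
label is $\bu$.
\end{proof}

It remains to choose the $s_j$. We do so in three ranges, for small $\Delta$. All
constants below depend only on $P$.

\subsubsection*{Step 3: Small $s$}
The $\chi^2$ bound gives $r(s)\le I(U;A_s)\le|\calU|s^2$. Pinsker's inequality gives
\begin{align}\label{rlow}
r(s)\ge\tfrac12\Exp\big\|P_{A_s|U}(\cdot|U)-P_{A_s|V}(\cdot|V)\big\|_1^2
=2s^2\,\Exp\big[(1-P(U|V))^2\big],
\end{align}
and the last expectation is positive.

We claim that $\psi(s)\ge c_1s$ for some $c_1>0$ and all small $s$. Otherwise, along
some sequence $s\to0$, there are feasible $Q$ with $H_Q(U|V)=o(s)$. Under $Q$, the
most likely value $\hat U$ of $U$ given $V$ is wrong with probability at most
$H_Q(U|V)$. Hence $Q_{\hat UA}=P_{UA_s}+o(s)$. Both distributions are within $O(s)$ of
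the positive distribution $P_U\times P_U$. There, mutual information is smooth and has
zero gradient on the simplex. It follows that
\[
I(V;A_s)\ge I_Q(V;A)\ge I_Q(\hat U;A)=I(U;A_s)+o(s^2).
\]
Thus $r(s)=o(s^2)$, which contradicts \eqref{rlow}.

Choose $s_{\mathrm a}\in(0,\frac14)$ so that $|\calU|s^{4/3}\le\psi(s)$ for
$s\le s_{\mathrm a}$. Start from $s_1=\sqrt{\Delta/(2|\calU|)}$, and set
$s_{j+1}=s_j^{2/3}$ while $s_j\le s_{\mathrm a}$. These steps satisfy the conditions
of Lemma \ref{L2}, and there are $O(\log\log(1/\Delta))$ of them.

\subsubsection*{Step 4: Intermediate $s$}
For $0<s<1$ and $Q$ feasible in \eqref{psi},
\begin{align}
H_Q(U|V)-r(s)=[I(V;A_s)-I_Q(V;A)]+I_Q(V;A|U)+H_Q(U|V,A).
\end{align}
The three terms on the right are nonnegative. Suppose that they all vanish. Then
$V-U-A$ is a Markov chain under $Q$, and $U$ is a function of $(V,A)$. The channel
from $U$ to $A$ is positive, so $U$ is a function of $V$ alone. This gives
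$r(s)=H_Q(U|V)=0$, contrary to \eqref{rlow}.

By compactness, $\psi-r$ is therefore bounded away from zero on
$[s_{\mathrm a},s_{\mathrm b}]$, for any fixed $s_{\mathrm b}<1$. Since $r$ is
uniformly continuous, $O(1)$ steps of a small fixed size lead into
$(s_{\mathrm b},1)$.

\subsubsection*{Step 5: $s$ Close to One}
Write $t=1-s$. For $u\ne a$, we have
$\prob\{U=u|V=v,A_s=a\}\le t/(s\,p_{\min})$. Also,
$\prob\{U\ne A_s\}=t(1-\sum_uP_U(u)^2)$. Hence, for some $c_2>0$ and all small $t$,
\begin{align}\label{rup}
r(1-t)=H_0-H(U|V,A_s)\le H_0-c_2\,t\log(1/t).
\end{align}

Next, let $Q$ be feasible in \eqref{psi}. Both $Q_{UV}$ and $Q_{AV}$ are couplings.
They satisfy $\|Q_{UV}-Q_{AV}\|_1\le2t$ and $I_Q(A;V)\le I_0$. If $I_Q(U;V)>I_0$, then
the segment between them contains a coupling with mutual information exactly $I_0$.
By \eqref{C}, such couplings form a compact set of positive distributions. Mutual
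information is Lipschitz on a neighborhood of this set. So in either case
$I_Q(U;V)\le I_0+C_2t$, for some $C_2>0$ and all small $t$. That is,
\begin{align}\label{psilow}
\psi(1-t)\ge H_0-C_2t .
\end{align}

Choose $s_{\mathrm b}$ so that \eqref{rup}, \eqref{psilow} and
$c_2\log(1/t)\ge3C_2$ hold for $t\le1-s_{\mathrm b}$. While $C_2t_j\ge\Delta$, set
\begin{align}
t_{j+1}=\frac{C_2\,t_j}{c_2\log(1/t_j)}\le\frac{t_j}3 .
\end{align}
Then $r(s_{j+1})\le H_0-C_2t_j\le\psi(s_j)$. Once $C_2t_j<\Delta$, we have
$r(1)=H_0<\psi(s_j)+\Delta$, and we finish with $s_{j+1}=1$.

To count these steps, put $Y=\log(C_2/\Delta)$ and $z_j=\log(1/t_j)$. Each step
increases $z_j$ by $\log z_j-\log(C_2/c_2)\ge1$. After at most $Y/\log^2Y+1$ steps, we
have $z_j\ge Y/\log^2Y$. From then on, each step adds at least $(1-o(1))\log Y$. So
$z_j$ exceeds $Y$ within $(1+o(1))Y/\log Y$ steps. With Steps 3 and 4,
Lemma \ref{L2} gives the upper bound in Part 2. The lower bound is Theorem \ref{T4}.
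\qed

\medskip
Finally, suppose that $P$ is positive and $I_0=0$. Feasibility in \eqref{psi} then
forces $Q_{AV}=P_U\times P_V$, so $I_Q(U;V)=O(t^2)$ and $\psi(1-t)\ge H_0-O(t^2)$. By
\eqref{rup}, we may take $t_{j+1}=t_j^2$ in Step 5. This gives
$K(\Delta)=O(\log\log(1/\Delta))$, as stated in Section 5.

\end{document}
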